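\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,url}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\VAL}{\mathsf{VAL}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the Limits of Resource Pooling and Separation for Caching Overlapping Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An operator who serves many request flows from LRU caches decides which flows share a cache and how large each cache is. Sharing avoids storing common data twice, and separating protects individual flows. We ask whether some combination of the two always meets a miss target for every flow with about as little memory as one cache that can tell the flows apart. The answer is no, and we determine the worst-case memory factor.

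We use the large-cache model of Tan, Quan, Ji and Shroff, extended to $M$ overlapping flows: independent Poisson requests, unit sizes, and Zipf popularities with a fixed common exponent $\alpha>1$. For equal miss-rate targets, the factor is $\Theta(M^{1/(\alpha K)})$ with a fixed number $K$ of caches, $\Theta(\log M)$ with any number of caches, and $(1+o(1))\ln M/\ln\ln M$ if flows may also be split at random among caches. The lower bounds use flows with the same arrival rate and the same Zipf tail. They apply to every replacement policy whose hit probability is nondecreasing in popularity. Finally, we allow arbitrary popularities and keep flows whole. With $C$ times the memory of a large static cache, where $C>1$ is a fixed non-integer, the best guarantee on the largest miss rate of a flow is $\Theta(M^{1/\lfloor C\rfloor})$ times that of the static cache.
\end{abstract}

\section{Introduction}\label{s:intro}
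A cache run by the Least Recently Used (LRU) rule does not record which flow issued a request. To treat flows differently, its operator must put them in different caches, which we call pools. Each pool then keeps its own copy of any data that the flows have in common. How much memory is lost in this way, if the pools are chosen as well as possible?

\subsection{Background and current practice}
Large key-value stores assign applications to a number of pools, each with its own memory~\cite{nishtala}. Tan, Quan, Ji and Shroff~\cite{tan} analyzed this practice for large caches. For disjoint Zipf flows with equal item sizes, they proved that one shared LRU cache has asymptotically the same overall miss ratio as the best separation~\cite[Theorem~3]{tan}. For two overlapping flows, they described a region in which pooling benefits both~\cite[Corollary~5]{tan}. In studying overlap they treat a flow as indivisible, because routing each item according to who requests it takes too much bookkeeping.

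Their advice is to pool flows that are similar or overlap enough, and to separate flows that need individual guarantees. It leaves open what can be achieved when many flows overlap and all need guarantees.

\subsection{The grouping puzzle}
Consider $M$ flows with the same arrival rate, the same Zipf law of exponent $\alpha$, and the same miss target. Informally, the \emph{overhead} of an arrangement is the memory it needs, divided by the memory needed by one LRU list that may treat the flows differently. The values below follow from Proposition~\ref{prop:program}.

\medskip\noindent{\bf Case 1: Separation wastes memory}

\noindent
Suppose the flows request the same items in the same order of popularity. Separation stores $M$ copies and has overhead $M$. Pooling has overhead $1$.

\medskip\noindent{\bf Case 2: Pooling wastes memory}

\noindent
Now move one flow to a catalog of its own. A shared cache gives the busy catalog $(M-1)^{1/\alpha}$ times as much space as the quiet one, although both need the same amount. For $\alpha=2$ and $M=101$, pooling has overhead $5.5$ and separation has overhead $50.5$. Two pools, one for each catalog, have overhead~$1$.

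\medskip\noindent{\bf Case 3: Every grouping wastes memory}

\noindent
In both cases a suitable grouping removes the loss. This can fail when all flows share a large catalog and each also has a small private one. Every additional pool copies the shared catalog. But if the private catalogs need very different retention times, a pool that serves them together keeps too much of the shared one. Theorem~\ref{thm:split} shows that the overhead of every arrangement can then grow without bound as $M\to\infty$.

\subsection{Summary of contributions}
Throughout, requests are independent and Poisson, items have unit size, and routing does not depend on the requested item. In (1)--(3), the flows follow the Zipf model of Section~\ref{s:model} with fixed $\alpha>1$, and the cache size tends to infinity before $M$ does. We summarize the results for equal miss-rate targets.

\smallskip\noindent (1) If flows are indivisible, as in~\cite{tan}, the best grouping has worst-case overhead $\Theta(\log M)$ (Theorem~\ref{thm:whole}). With a fixed number $K$ of pools, it is $\Theta(M^{1/(\alpha K)})$ (Theorem~\ref{thm:few}).

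\smallskip\noindent (2) If flows may be split at random among pools, the worst-case overhead is $(1+o(1))\ln M/\ln\ln M$. The leading constant is $1$ for every $\alpha$ (Theorem~\ref{thm:split}).

\smallskip\noindent (3) These lower bounds hold for flows with equal arrival rates and equal Zipf tails. They remain valid, relative to the best static cache, for every policy whose hit probability is nondecreasing in popularity.

\smallskip\noindent (4) For arbitrary popularities and indivisible flows, no constant factor of extra memory prevents a polynomial loss. With $C$ times the memory of a large static cache, for a fixed non-integer $C>1$, the largest miss rate of a flow grows by a factor $\Theta(M^{1/\lfloor C\rfloor})$ in the worst case (Theorem~\ref{thm:general}).

\subsection{Related work}
Jelenkovi\'c~\cite{jelenkovic} found the asymptotic LRU miss ratio under Zipf's law. We use its extension to competing flows in~\cite{tan}. Apart from that paper, the closest work is by Dehghan, Chu, Nain and Towsley~\cite{dehghan}. In the limit underlying the characteristic time approximation~\cite{fagin,che}, they show that partitioning is at least as good as sharing for disjoint providers. For overlapping content they propose one partition for each set of providers that serve an item. This requires routing by item, and possibly exponentially many partitions. A recent mean-field study of how LRU allocates space among workflows~\cite{gao} assumes that the workflows are disjoint.

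Several designs use the identity of a flow inside the cache. They include flow-dependent insertion positions~\cite{iplru}, dividing the cost of a shared item among its users~\cite{fairride,kesidis}, and reserving capacity for each user~\cite{reserves}. We know of no earlier bound, growing with the number of flows, on what the best grouping loses without such a mechanism.

Some of our tools are borrowed. Updating an LRU list on only a random subset of requests appears in~\cite{starobinski,radovanovic}. The fact that a miss rate is a derivative of the occupied space goes back to Denning and Schwartz~\cite{denning}. Our upper bounds repeatedly delete an offending flow, as in the computation of graph cores~\cite{matula}.

\section{Model and intuitive results}\label{s:model}
Fix $\alpha>1$ and put
\[
\gamma=1/\alpha,\qquad \beta=1-\gamma,\qquad
\Lambda=\big(\beta\,\Gamma(\beta)^{\alpha}\big)^{1/(\alpha-1)}.
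\]
The overlap model of~\cite{tan} has two flows and three classes of items. We allow $M\ge2$ flows and any finite number of classes. Class $c$ has a weight $\mu_c>0$ and unit-size items $(c,i)$, $i\ge1$. For a function $\varphi$ on the classes, write $\int\varphi=\sum_c\mu_c\varphi(c)$. We use the convention $0\cdot\infty=0$.

A request stream has \emph{profile} $w\ge0$ if it requests the items $(c,i)$ as independent Poisson processes with rates
\[
w(c)\,(\mu_c/i)^{\alpha}.
\]
Every stream also requests one extra item, common to all streams, at an arbitrary positive rate. This item has no asymptotic effect and serves only to adjust arrival rates. The flows are independent, and flow $k\in[M]=\{1,\dots,M\}$ has profile $w_k\not\equiv0$. Its $i$th largest request rate is asymptotic to $(\int w_k^\gamma)^\alpha/i^\alpha$, so each flow obeys Zipf's law.

The \emph{miss rate} of a flow is its stationary number of misses per unit time. Flow $k$ has a \emph{target} $b_k>0$. Capacities are proportional to a parameter $x$, and a system \emph{meets the targets} if, for every $k$,
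\[
\limsup_{x\to\infty}\ (\alpha-1)\,x^{\alpha-1}\cdot(\text{miss rate of flow }k)\le b_k .
\]
Write $b(S)=\sum_{k\in S}b_k$ and
\[
\Delta=b([M])\big/\min_k b_k .
\]
Thus $\Delta=M$ for equal targets. A workload is \emph{homogeneous} if all flows have the same arrival rate, the same value of $\int w_k^\gamma$ and the same target.

Consider a static cache that stores the extra item and the first $\lfloor\mu_c y(c)x\rfloor$ items of each class $c$. Its capacity is asymptotic to $x\int y$, and it meets the targets exactly when $\int w_ky^{1-\alpha}\le b_k$ for all $k$. We therefore define
\begin{equation}\label{eq:opt}
\OPT=\inf_{y\ge0}\Big\{\int y:\ \int w_k\,y^{1-\alpha}\le b_k\text{ for all }k\Big\}.
\end{equation}
Proposition~\ref{prop:list} shows that one LRU list of capacity $\Lambda\,\OPT\,x$ meets the targets if it may treat the flows differently. This is our reference point.

\begin{definition}
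A \emph{scheme} has finitely many pools $s$, with capacities $\lfloor u_sx\rfloor$, and routing probabilities $\theta_{ks}$ with $\sum_s\theta_{ks}=1$. Neither $u$ nor $\theta$ depends on $x$. Each request of flow $k$ is sent independently to pool $s$ with probability $\theta_{ks}$, and is a hit if that pool holds the item. The \emph{cost} of the scheme is $\sum_su_s$. In a \emph{whole-flow scheme}, every $\theta_{ks}$ is $0$ or $1$.

The \emph{overhead} of a family of schemes is the infimum of the costs of its members that meet the targets under LRU, divided by $\Lambda\,\OPT$.
\end{definition}

The families we consider restrict only $\theta$ and the number of pools. Pools without traffic are discarded.

\begin{definition}
A replacement policy is \emph{monotone} if the stationary probability that a pool holds an item is a nondecreasing function of the item's total request rate at that pool. The function may depend on the workload and the capacity.
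\end{definition}

LRU is monotone, and so is the policy that keeps the most popular items and breaks ties at random.

\medskip
{\bf Main Result (Intuitive Description).}
\emph{For $M$ overlapping Zipf flows with equal targets, the best combination of pooling and separation needs, in the worst case, the memory of order $\log M$ caches where one would do. Splitting the flows lowers this to about $\ln M/\ln\ln M$.}

\medskip\noindent{\bf Sketch of the proof}:
A large LRU pool retains every item for nearly the same time $t$. In suitable units, a pool of $n$ flows occupies at most $(tn)^\gamma$ times the reference memory, and all but $O(1/t)$ of any set of flows can share a pool with retention time $t$. So a pool of constant cost serves half of the remaining flows, and $O(\log M)$ pools suffice.

For the lower bounds we let flow $k$ need a retention time proportional to $1/k$. There are then $\ln M$ scales of retention time. A pool that covers one scale already costs a constant, and a pool that covers many keeps too much data. In the first construction, a pool can efficiently cover $O(1)$ scales. The second also works against splitting, but lets a pool cover about $\ln\ln M$ scales. Complete proofs are in Section~\ref{s:proofs}.

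\section{Multiple overlapping flows}\label{s:flows}
This section reduces the overhead to a finite-dimensional program and justifies the reference point.

\subsection{Asymptotic miss rates}
We use the following case of~\cite[Corollary~3]{tan}, restated in terms of rates. Let finitely many disjoint flows of unit-size items share an LRU cache of capacity $n$, and let the $i$th request rate of flow $c$ be asymptotic to $a_c/i^\alpha$, with $a_c>0$. As $n\to\infty$, the miss rate of flow $c$ is asymptotic to
\begin{equation}\label{eq:source}
\frac{a_c^\gamma}{\alpha-1}\Big(\sum_{c'}a_{c'}^\gamma\Big)^{\alpha-1}(n/\Lambda)^{1-\alpha}.
\end{equation}

\begin{lemma}\label{lem:miss}
Let a cache of capacity $n$ be updated by a stream with profile $W$. Let it be queried by a stream with profile $v\not\equiv0$, where $v=0$ wherever $W=0$. Both streams are obtained by randomly thinning the flows. Put
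\[
F=\frac1{\alpha-1}\Big(\int W^\gamma\Big)^{\alpha-1}\int v\,W^{-\beta}.
\]
As $n\to\infty$, the miss rate of the queries is asymptotic to $F\,(n/\Lambda)^{1-\alpha}$ under LRU. It is at least $(1-o(1))F\,n^{1-\alpha}$ under every monotone policy.
\end{lemma}
The proof is in Section~\ref{ss:p:miss}.

\subsection{The allocation program}
For $\tau\in[0,\infty)^M$, define
\[
z_\tau=\sum_k\tau_kw_k,\quad f(\tau)=\int z_\tau^\gamma,\quad
g_k(\tau)=\int w_k\,z_\tau^{-\beta}.
\]
Here $\tau_k$ plays the role of a retention time for flow $k$, $f$ is the occupied space, and $g_k$ is the miss rate of flow $k$. The function $f$ is continuous, concave and nondecreasing. Each $g_k$ is nonincreasing, and is finite when $\tau_k>0$. Moreover,
\begin{equation}\label{eq:gradient}
g_k=\alpha\,\frac{\partial f}{\partial\tau_k},\qquad \sum_k\tau_k\,g_k(\tau)=f(\tau),
\end{equation}
where the derivative is one-sided, and possibly infinite, at $\tau_k=0$.

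If $y$ is feasible in~\eqref{eq:opt}, H\"older's inequality gives $f(\tau)\le(\int z_\tau y^{1-\alpha})^\gamma(\int y)^\beta$. Hence
\begin{equation}\label{eq:holder}
f(\tau)\le(b\cdot\tau)^\gamma\,\OPT^{\beta}.
\end{equation}

Write $\theta_s=(\theta_{ks})_{k\in[M]}$. For a family of schemes, let $\VAL$ be the infimum, over its routings $\theta$ and all $t_s>0$, of
\begin{equation}\label{eq:program}
\begin{gathered}
\sum_sf(t_s\theta_s)\\
\text{subject to}\quad\sum_s\theta_{ks}\,g_k(t_s\theta_s)\le b_k\ \text{ for all }k.
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:program}
The overhead of the family is $\VAL/\OPT$. Any scheme in the family that meets the targets with monotone policies has cost at least $\VAL$.
\end{proposition}
\begin{proof}
A pool with traffic must have $u_s>0$. Under LRU, define $t_s$ by $u_s=\Lambda f(t_s\theta_s)$. The constant $F$ in Lemma~\ref{lem:miss} does not change when $W$ is rescaled. So the miss rate of flow $k$ at pool $s$ is $(1+o(1))\theta_{ks}g_k(t_s\theta_s)x^{1-\alpha}/(\alpha-1)$, and the targets are met exactly when the constraints in~\eqref{eq:program} hold.

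For monotone policies, define $t_s$ by $u_s=f(t_s\theta_s)$. The same expression is then a lower bound on the miss rate, so the constraints are necessary.
\end{proof}

Thus every lower bound on the overhead also bounds the memory of monotone pools relative to the best static cache.

Multiplying $\tau$ by $a$ multiplies $f$ by $a^\gamma$ and $g_k$ by $a^{-\beta}$. Hence multiplying all targets by $a$ multiplies both $\VAL$ and $\OPT$ by $a^{-1/(\alpha-1)}$, and we may assume $\OPT=1$ in upper bounds. It also follows that an overhead of $\rho$ in memory corresponds, at equal memory, to some flow exceeding its target by a factor $\rho^{\alpha-1}$.

\subsection{One list with sampled updates}
In a \emph{sampled LRU list}, every request looks up its item. A request of flow $k$ moves the item to the front, inserting it if necessary, only with a probability that depends on $k$.

\begin{proposition}\label{prop:list}
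Some sampled LRU list of capacity $\lfloor\Lambda\,\OPT\,x\rfloor$ meets the targets.
\end{proposition}
\begin{proof}
By~\eqref{eq:holder}, the function
\begin{equation}\label{eq:V}
V(\tau)=\alpha f(\tau)-b\cdot\tau
\end{equation}
attains its maximum on $[0,\infty)^M$. At a maximizer, $g_k(\tau)\le b_k$ for all $k$, with equality if $\tau_k>0$. In particular $\tau\ne0$. By~\eqref{eq:gradient}, $f(\tau)=b\cdot\tau$, so~\eqref{eq:holder} gives $f(\tau)\le\OPT$. Use the update probabilities $\tau_k/\max_j\tau_j$, and apply Lemma~\ref{lem:miss} with $W$ proportional to $z_\tau$ and $v=w_k$.
\end{proof}

If no two flows share a class, $f$ is a sum over the flows and $g_k$ depends only on $\tau_k$. Separation with $t_k=\tau_k$ then matches the sampled list. If there is only a target for the total miss rate, the flows act as one, and pooling matches the sampled list. The losses below therefore require both overlap and individual targets.

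\section{Limits of pooling and separation}\label{s:limits}
We consider indivisible flows first, then a limited number of pools, then divisible flows, and finally arbitrary popularities.

\subsection{Indivisible flows}
\begin{theorem}\label{thm:whole}
In the model of Section~\ref{s:model}, the overhead of whole-flow schemes is at most $e^2\lceil(\ln\Delta)/\alpha\rceil$. Conversely, there is $c_\alpha>0$ such that, for every $M\ge2$, it is at least $c_\alpha\ln M$ on some homogeneous workload.
\end{theorem}

The upper bound is constructive: each pool is found by repeatedly deleting a flow that violates its target. The proof is in Sections~\ref{ss:p:upper} and~\ref{ss:p:whole}.

For unequal targets, $\Delta$ cannot be replaced by $M$. Take a common class of weight $1$, and give each flow a private class of weight $\delta/M$. Let $w_k=R^k$ on both classes of flow $k$, and let $b_k=R^k$, where $R>1$. A constant $y$ shows that $\OPT\le(1+\delta)^{1/\beta}$.

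If flows $j<k$ share a pool, the private class of flow $j$ forces $tR^j\ge(\delta/M)^{1/\beta}$. That pool has $f\ge(tR^k)^\gamma\ge M$ when $R$ is large. If every flow is alone, each pool has $f\ge1$. The overhead of whole-flow schemes is therefore at least $M(1+\delta)^{-1/\beta}$, however small $\delta$ is.

\subsection{A limited number of pools}
\begin{theorem}\label{thm:few}
In the model of Section~\ref{s:model}, the overhead of whole-flow schemes with at most $K$ pools is at most $eK\Delta^{1/(\alpha K)}$. Conversely, there is $c_{\alpha,K}>0$ such that, for every $M>K$, the overhead of all schemes with at most $K$ pools is at least $c_{\alpha,K}M^{1/(\alpha K)}$ on some homogeneous workload.
\end{theorem}

The case $K=1$ is plain pooling, so Case~2 of the introduction has the worst possible order. A second pool halves the exponent. The proof is in Sections~\ref{ss:p:upper} and~\ref{ss:p:few}.

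\subsection{Divisible flows}
Splitting lets a flow send a small part of its traffic to other pools, where it keeps shared items fresh for other flows. This saves a factor of order $\log\log M$ in the worst case, and no more.

\begin{theorem}\label{thm:split}
In the model of Section~\ref{s:model}, the overhead of the family of all schemes is at most
\[
(1+o(1))\frac{\ln\Delta}{\ln\ln\Delta}\qquad(\Delta\to\infty),
\]
uniformly over workloads with the given $\alpha$. Conversely, there are homogeneous workloads on which it is at least
\[
(1-o(1))\frac{\ln M}{\ln\ln M}\qquad(M\to\infty).
\]
\end{theorem}

In these workloads one class is requested identically by all flows, and it accounts for a fraction $1-o(1)$ of each $\int w_k^\gamma$. So the loss occurs even when the overlap is almost complete. The proof is in Sections~\ref{ss:p:splitlow} and~\ref{ss:p:splitup}.

\subsection{Arbitrary popularities}
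The last theorem takes no limit and assumes no popularity law. Flow $k$ requests the unit-size item $i$ as a Poisson process of rate $r_{ki}$, where $\sum_ir_{ki}<\infty$ and all processes are independent. The reference is a static set $X$ of $x\ge1$ items with
\begin{equation}\label{eq:static}
\sum_{i\notin X}r_{ki}\le b_k\quad\text{for all }k.
\end{equation}

\begin{theorem}\label{thm:general}
(a) Assume~\eqref{eq:static}. For all integers $K,d\ge1$, the flows can be partitioned among at most $K$ LRU pools, each of capacity $x+d$, so that every flow $k$ has miss rate at most
\[
\big(1+\Delta^{1/K}x/d\big)\,b_k .
\]

(b) For every integer $K\ge1$ and every $0<\delta<1$, there is $c>0$ with the following property. For all $M>K$ and $x\ge2(K+1)^2/\delta$, there are $M$ flows that differ only by a relabeling of the items and satisfy~\eqref{eq:static} with $b_k=1$. Every partition of these flows among monotone pools of total capacity at most $(K+1-\delta)x$ gives some flow a miss rate of at least $cM^{1/K}$.
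\end{theorem}

For equal targets, large $x$ and memory $Cx$, with a fixed non-integer $C>1$, the two parts give a worst-case factor $\Theta(M^{1/\lfloor C\rfloor})$. Part~(a) with $K=\lceil\ln M\rceil$ and $d=\lceil ex/\varepsilon\rceil$ shows that memory $O(\varepsilon^{-1}x\log M)$ meets equal targets within a factor $1+\varepsilon$, for $0<\varepsilon\le1$. Up to this slack, no popularity law needs more than the order of memory found in Theorem~\ref{thm:whole}. The proof is in Section~\ref{ss:p:general}.

\subsection{Engineering implications}
Similar rates, sizes and popularity tails do not ensure that pooling is efficient for individual targets, because the pattern of overlap also matters. A few pools reduce the worst-case loss greatly. Adding more pools, splitting traffic at random or changing to another monotone policy cannot make it bounded.

In the Zipf model, one update probability per flow removes the loss (Proposition~\ref{prop:list}). This supports passing the identity of a flow to the cache. Our bounds describe worst cases and growth in $M$; they do not estimate the loss on a particular production workload.

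\section{Conclusion}
For Zipf flows with a common exponent and unit-size items, pooling handles overlap and separation handles individual targets. When both are present, every combination of the two can need an unbounded multiple of the memory of one cache. For equal targets we determined the order of this multiple when flows are indivisible, and its exact asymptotics when they are divisible. The leading constant for indivisible flows remains open.

\section{Proofs}\label{s:proofs}
We write $\one_S$ for the indicator vector of $S\subseteq[M]$. The cost of a solution of~\eqref{eq:program} means its objective value.

\subsection{Proof of Lemma~\ref{lem:miss}}\label{ss:p:miss}
Poisson arrivals see the stationary state. The miss rate is therefore the sum, over items, of the query rate times the probability that the item is absent.

For LRU, apply~\eqref{eq:source} to the classes with $W(c)>0$, taking $a_c=W(c)\mu_c^\alpha$. Adjoin the extra item to one of them. It is absent only if none of the last $n$ updates asked for it, so its contribution is exponentially small. On the other items of class $c$, the query rate is $v(c)/W(c)$ times the update rate. Multiplying~\eqref{eq:source} by this ratio and summing over $c$ gives the claim.

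For a monotone policy, sort the items by update rate. Let $Q(j)>0$ be the query rate outside the first $j$ items. As $p\to0$, class $c$ has $\mu_c(W(c)/p)^\gamma+O(1)$ items with update rate at least $p$. Summing the Zipf tails of the classes gives $Q(j)\sim Fj^{1-\alpha}$. So for each $0<\varepsilon<1$ there is $j_0>0$ such that
\[
Q(j)\ge(1-\varepsilon)F\,(j+j_0)^{1-\alpha}\quad\text{for all }j\ge0.
\]
For $0<u<1$, let $j(u)$ be the number of items held with probability greater than $u$. By monotonicity they are the first $j(u)$ items. Also $\int_0^1j(u)\,du\le n$. By Jensen's inequality, the miss rate is
\[
\int_0^1Q(j(u))\,du\ge(1-\varepsilon)F\,(n+j_0)^{1-\alpha}.
\]
Since $\varepsilon$ is arbitrary, the lemma follows. \qed

\subsection{Upper bounds in Theorems~\ref{thm:whole} and~\ref{thm:few}}\label{ss:p:upper}
Assume $\OPT=1$. Call a set $G$ of flows \emph{$t$-stable} if $g_k(t\one_G)\le b_k$ for all $k\in G$. Since each $g_k$ is nonincreasing, a union of $t$-stable sets is $t$-stable. Every set $S$ therefore has a largest $t$-stable subset, possibly empty, which we call its \emph{core}. It is found by deleting violating flows one at a time.

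Let $S'$ be the complement of the core in $S$. We claim that
\begin{equation}\label{eq:core}
t\,b(S')<\alpha^{1/\beta}.
\end{equation}
Suppose $S'\ne\emptyset$. No nonempty subset of $S'$ is $t$-stable. So we can empty $S'$ by repeatedly deleting, from the current set $G$, a flow $k$ with $g_k(t\one_G)>b_k$. By concavity and~\eqref{eq:gradient},
\[
f(t\one_G)-f(t\one_{G\setminus\{k\}})\ge\gamma t\,g_k(t\one_G)>\gamma t\,b_k .
\]
Summing and using~\eqref{eq:holder}, we get
\[
\gamma t\,b(S')<f(t\one_{S'})\le(t\,b(S'))^\gamma,
\]
which proves~\eqref{eq:core}.

Put $\rho=\Delta^{1/K}$ and start with $S=[M]$. While $S\neq\emptyset$, take $t=\alpha^{1/\beta}\rho/b(S)$, make the core of $S$ a pool with parameter $t$, and replace $S$ by $S'$. By~\eqref{eq:core}, $b(S')<b(S)/\rho$. Within $K$ rounds we reach $b(S)<\min_kb_k$, so $S$ is empty. By~\eqref{eq:holder}, each pool costs at most
\[
(t\,b(S))^\gamma=\alpha^{1/(\alpha-1)}\rho^\gamma\le e\,\Delta^{1/(\alpha K)}.
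\]
This proves the upper bound in Theorem~\ref{thm:few}. Taking $K=\lceil(\ln\Delta)/\alpha\rceil$ proves the one in Theorem~\ref{thm:whole}. \qed

\subsection{Lower bound in Theorem~\ref{thm:whole}}\label{ss:p:whole}
We first show how to make a workload homogeneous.

\begin{lemma}\label{lem:pad}
Suppose that $\int1\le A$, that $b_k=1$ and $\int w_k\le A$ for all $k$, and that the numbers $\sigma_k=\int w_k^\gamma$ differ by at most $\delta>0$. Then there is a homogeneous workload with $M$ flows, $\OPT\le(A+\delta)^{1/\beta}$, and no smaller $\VAL$ for any family.
\end{lemma}
\begin{proof}
Add a class of weight $\delta$, on which
\[
w_k=\big((\max_j\sigma_j-\sigma_k)/\delta\big)^\alpha\le1 .
\]
This equalizes the $\int w_k^\gamma$ and can only increase $f$ and the $g_k$. Equalize the arrival rates with the extra item. The constant $y=(A+\delta)^{1/(\alpha-1)}$ is feasible in~\eqref{eq:opt}, and $1+1/(\alpha-1)=1/\beta$.
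\end{proof}

\noindent\textbf{Step 1: The workload.}
Let $\lambda=\beta\gamma/4$ and $p_k=\lambda/k$. The classes are the nonempty subsets $c\subseteq[M]$, with
\[
\mu_c=\prod_{k\in c}p_k\prod_{k\notin c}(1-p_k).
\]
Let $w_k(c)=1/p_k$ if $k\in c$, and $w_k(c)=0$ otherwise. Take $b_k=1$. Then $\int1\le1$, $\int w_k=1$ and $\sigma_k=p_k^\beta\le1$. Lemma~\ref{lem:pad} applies with $A=\delta=1$. It remains to bound $\VAL$ for the present workload.

\smallskip\noindent\textbf{Step 2: The cost of one pool.}
Consider a pool in a feasible whole-flow solution, with flow set $G$ and parameter $t$. Put
\[
a=\min G,\qquad\ell=\sum_{k\in G}\frac1k,\qquad\pi=\prod_{k\in G}(1-p_k).
\]
Since $p_k\le1/2$, we have $\pi\ge e^{-2\lambda\ell}$, so $\pi^{1/\beta}\ge e^{-\gamma\ell/2}$.

For $k\in G$, the classes with $c\cap G=\{k\}$ have total weight at least $p_k\pi$. On these classes $z_{t\one_G}=t/p_k$. The constraint for flow $a$ therefore gives
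\[
1\ge g_a(t\one_G)\ge\pi\,(t/p_a)^{-\beta},
\]
that is, $t\ge p_a\pi^{1/\beta}$. These sets of classes are disjoint for different $k$. Using $1+\gamma/\beta=1/\beta$, we obtain
\begin{align}
f(t\one_G)&\ge\pi\sum_{k\in G}p_k\,(t/p_k)^\gamma\nonumber\\
&\ge\lambda\,e^{-\gamma\ell/2}\sum_{k\in G}\frac1k\Big(\frac ka\Big)^\gamma.\label{eq:onepool}
\end{align}
Let $\ell_k=\sum_{j\in G,\,j\le k}1/j$. Then $\ell_k\le1+\ln(k/a)$, and so
\begin{align*}
\sum_{k\in G}\frac1k\Big(\frac ka\Big)^\gamma
&\ge\sum_{k\in G}\frac{e^{\gamma(\ell_k-1)}}k\\
&\ge\int_0^\ell e^{\gamma(u-1)}\,du\ \ge\ \ell\,e^{\gamma(\ell/2-1)}.
\end{align*}
The second inequality compares an upper Riemann sum with its integral, and the third is Jensen's. With~\eqref{eq:onepool}, this yields $f(t\one_G)\ge\lambda e^{-\gamma}\ell$.

\smallskip\noindent\textbf{Step 3: Summing over pools.}
The pools partition $[M]$, so their values of $\ell$ sum to at least $\ln M$. Hence $\VAL\ge\lambda e^{-\gamma}\ln M$. The theorem holds with $c_\alpha=\lambda e^{-\gamma}2^{-1/\beta}$. \qed

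\subsection{Lower bound in Theorem~\ref{thm:few}}\label{ss:p:few}
Let $\rho=\lfloor(M/(K+1))^{1/K}\rfloor$. Since $M>K$, we have $\rho\ge\frac12(M/(K+1))^{1/K}$. Divide the flows into groups $0,\dots,K$. Group $j<K$ has $n_j=\rho^j$ flows, and group $K$ has the remaining $n_K\ge\rho^K$.

Given a routing to at most $K$ pools, let $m_{js}$ be the sum of $\theta_{ks}$ over group $j$. Each group has a pool with $m_{js}\ge n_j/K$. There are $K+1$ groups, so two groups $j<j'$ have the same such pool $s$. As $n_{j'}\ge\rho n_j\ge\rho m_{js}$,
\begin{equation}\label{eq:pigeon}
m_{js}\ge n_j/K,\qquad m_{j's}\ge\rho\,m_{js}/K .
\end{equation}

Give each group its own class of weight $1$. Its flows have $w_k=1$ on this class and $w_k=0$ elsewhere. Take $b_k=1$ and equal rates for the extra item. The workload is homogeneous, and $\OPT=K+1$.

Summing the constraints of~\eqref{eq:program} over group $j$ gives $m_{js}(t_sm_{js})^{-\beta}\le n_j$. By~\eqref{eq:pigeon}, $t_sm_{js}\ge K^{-1/\beta}$, and therefore
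\[
f(t_s\theta_s)\ge(t_sm_{j's})^\gamma\ge\big(\rho\,K^{-1-1/\beta}\big)^\gamma .
\]
Dividing by $K+1$ proves the claim. \qed

\subsection{Lower bound in Theorem~\ref{thm:split}}\label{ss:p:splitlow}
Let $M$ be large, $L=\sum_{k\le M}1/k$ and $\delta=1/\ln L$. There is a common class of weight $1$, on which every $w_k$ equals $1$. Flow $k$ also has a private class of weight $\delta/(kL)$, on which $w_k=kL$. Take $b_k=1$. Then
\[
\int1=\int w_k=1+\delta,\qquad\sigma_k=1+\delta(kL)^{-\beta}.
\]
Lemma~\ref{lem:pad} gives a homogeneous workload with $\OPT\le(1+2\delta)^{1/\beta}=1+o(1)$. It remains to bound $\VAL$ for the present workload.

\smallskip\noindent\textbf{Step 1: A weighted constraint.}
Take a feasible solution of~\eqref{eq:program}, and put
\[
n_s=\sum_k\theta_{ks},\qquad y_s=(t_sn_s)^\gamma,\qquad Y=\sum_sy_s .
\]
The common class alone contributes $Y$ to the cost. Since $\theta_{ks}\le1$,
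\[
g_k(t_s\theta_s)\ge y_s^{1-\alpha}+\delta\,(t_skL)^{-\beta}.
\]
Multiplying the $k$th constraint by $1/k$ and summing gives
\begin{equation}\label{eq:weighted}
\sum_{k,s}\frac{\theta_{ks}}k\Big(y_s^{1-\alpha}+\delta\,(t_skL)^{-\beta}\Big)\le L.
\end{equation}
Define
\[
a_s=\frac{\delta^{2/\beta}}{t_sL},\qquad\ell_s=\sum_{k\ge a_s}\frac{\theta_{ks}}k .
\]
If $k<a_s$, the bracket in~\eqref{eq:weighted} exceeds $1/\delta$. The weights $\theta_{ks}/k$ of such pairs thus sum to at most $\delta L$, while all weights sum to $L$. Consequently,
\begin{equation}\label{eq:two}
\sum_s\ell_s\ge(1-\delta)L,\qquad\sum_s\ell_s\,y_s^{1-\alpha}\le L.
\end{equation}

\smallskip\noindent\textbf{Step 2: The weight that one pool can serve.}
The terms of $\ell_s$ with $k>n_s$ sum to at most $1$. Those with $a_s\le k\le n_s$ sum to at most $1+\ln^+(n_s/a_s)$, where $\ln^+=\max(\ln,0)$. Since $n_s/a_s=L\,\delta^{-2/\beta}y_s^\alpha$ and $\ln^+y_s\le y_s$,
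\begin{equation}\label{eq:D}
\ell_s\le D+\alpha y_s,\qquad D=2+\ln L+\frac2\beta\ln\frac1\delta .
\end{equation}

\smallskip\noindent\textbf{Step 3: The total cost.}
Let $\ell_s'=\min(\ell_s,D)$. By~\eqref{eq:two}, \eqref{eq:D} and H\"older's inequality,
\begin{align*}
(1-\delta)L-\alpha Y&\le\sum_s\ell_s'
=\sum_s(\ell_s'y_s^{1-\alpha})^\gamma(\ell_s'y_s)^\beta\\
&\le L^\gamma(DY)^\beta .
\end{align*}
If $Y\le L/D$, the left side is at least $(1-\delta-\alpha/D)L$. In either case,
\[
Y\ge(1-\delta-\alpha/D)^{1/\beta}\,L/D .
\]
Finally, $\delta\to0$, $L\sim\ln M$ and $D\sim\ln\ln M$. \qed

\subsection{Upper bound in Theorem~\ref{thm:split}}\label{ss:p:splitup}
Assume $\OPT=1$, and fix $0<\eta<1$ and $R\ge2$. Each pool will imitate a sampled list for a subset of the flows.

\smallskip\noindent\textbf{Step 1: A potential.}
With $V$ as in~\eqref{eq:V}, define, for $S\subseteq[M]$ and $T>0$,
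\[
V^*(S,T)=\max\{V(\tau):0\le\tau\le T\one_S\}.
\]
This is nondecreasing in $S$ and in $T$. By~\eqref{eq:holder} and the inequality $\alpha u^\gamma-u\le\alpha-1$, it lies in $[0,\alpha-1]$.

Let $\tau$ be a maximizer. For $k\in S$, the optimality conditions are
\begin{equation}\label{eq:kkt}
g_k(\tau)\le b_k\text{ if }\tau_k<T,\qquad g_k(\tau)\ge b_k\text{ if }\tau_k>0.
\end{equation}
In particular, $g_k(\tau)$ is finite for all $k\in S$. By~\eqref{eq:gradient} and~\eqref{eq:holder}, $b\cdot\tau\le f(\tau)\le(b\cdot\tau)^\gamma$. Hence
\begin{equation}\label{eq:mass}
b\cdot\tau\le1 .
\end{equation}

Call $k\in S$ \emph{unserved} if $g_k(\tau)>(1+\eta)b_k$. Such a flow has $\tau_k=T$. For any $0\le\tau'\le T\one_{S\setminus\{k\}}$, concavity gives
\[
V(\tau')-V(\tau)\le\sum_{j\in S}(g_j(\tau)-b_j)(\tau'_j-\tau_j).
\]
Every term is nonpositive by~\eqref{eq:kkt}, and the term $j=k$ is at most $-\eta Tb_k$. So for an unserved flow $k$,
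\begin{equation}\label{eq:drop}
V^*(S\setminus\{k\},T)\le V^*(S,T)-\eta\,T\,b_k .
\end{equation}

\smallskip\noindent\textbf{Step 2: Nested sets of flows.}
Let $n=\lceil\ln\Delta/\ln R\rceil$ and
\[
T_s=\frac{2R^{-s}}{\min_kb_k},\qquad 0\le s\le n.
\]
We construct sets $S_0\supseteq\dots\supseteq S_n$ and maximizers $\tau^s$ for $(S_s,T_s)$ that leave no flow of $S_s$ unserved. Define the \emph{load} of flow $k$ after stage $s$ by
\[
h_k^s=\sum_{r\le s}\tau_k^r/T_r .
\]
It increases by at most $1$ in each stage.

Take $S_0=[M]$ and any maximizer $\tau^0$. No flow is unserved, since $\tau_k^0=T_0$ would contradict~\eqref{eq:mass}. At stage $s\ge1$, start from $S_{s-1}$ and do the following.
\begin{enumerate}
\item Delete every flow with $h_k^{s-1}\ge2$.
\item Compute a maximizer for the current set and $T_s$. If some flow is unserved, delete one such flow and repeat this step.
\end{enumerate}
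The final set and maximizer are $S_s$ and $\tau^s$. Every $k\in S_s$ has $h_k^s<3$. The \emph{home} of flow $k$ is the last $s$ with $k\in S_s$. Let $H_s$ be the set of flows with home $s$.

We claim that
\begin{equation}\label{eq:homes}
\sum_{s=0}^nT_s\,b(H_s)\le2+\frac{2n}R+\frac{(\alpha-1)R}\eta .
\end{equation}
The flows in $H_n$ contribute at most $T_nb([M])\le2$.

A flow with home $s<n$ that is deleted by rule~1 has $h_k^s\ge2$, so $s\ge1$ and $h_k^{s-1}\ge1$. By~\eqref{eq:mass}, the targets of such flows sum to at most
\[
\sum_kb_kh_k^{s-1}\le\sum_{r<s}\frac1{T_r}\le\frac2{RT_s}.
\]
They contribute at most $2/R$ for each $s<n$.

A flow $k$ with home $s<n$ that is deleted by rule~2 lowers the potential by at least $\eta T_{s+1}b_k=\eta T_sb_k/R$, by~\eqref{eq:drop}. The potential never increases during the construction and stays in $[0,\alpha-1]$. All such flows together therefore contribute at most $(\alpha-1)R/\eta$. This proves~\eqref{eq:homes}.

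\smallskip\noindent\textbf{Step 3: Routing.}
Use pools $0,\dots,n$, with $t_s=3T_s$. A flow $k$ with home $s$ sends the fraction $\tau_k^r/t_r$ of its requests to each pool $r<s$, and the rest to pool $s$. Since $h_k^s<3$, the rest is at least $\tau_k^s/t_s$. Hence, for every $s$,
\[
\tau^s\le t_s\theta_s\le\tau^s+t_s\one_{H_s}.
\]
If $\theta_{ks}>0$, then $k\in S_s$, and so
\[
g_k(t_s\theta_s)\le g_k(\tau^s)\le(1+\eta)b_k.
\]
By~\eqref{eq:holder} and~\eqref{eq:mass},
\[
f(t_s\theta_s)\le(1+3T_sb(H_s))^\gamma\le1+3T_sb(H_s).
\]
Multiplying every $t_s$ by $(1+\eta)^{1/\beta}$ makes the solution feasible. With~\eqref{eq:homes}, we conclude that
\[
\VAL\le(1+\eta)^{\frac1{\alpha-1}}\Big(n+7+\frac{6n}R+\frac{3(\alpha-1)R}\eta\Big).
\]
For large $\Delta$, take $\eta=1/\ln\ln\Delta$ and $R=\ln\Delta/(\ln\ln\Delta)^3$. Then $n\sim\ln\Delta/\ln\ln\Delta$, and the other terms in the bracket are $o(n)$. \qed

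\subsection{Proof of Theorem~\ref{thm:general}}\label{ss:p:general}
(a) Put $\rho=\Delta^{1/K}$. Let $S\ne\emptyset$ be the set of flows not yet assigned, and let $B=b(S)$. Consider an LRU pool of capacity $x+d$ that serves $G\subseteq S$, and write $W_i=\sum_{k\in G}r_{ki}$.

An item $i\in X$ with $W_i>0$ is absent only if $x+d$ other distinct items have been requested since its last request. At least $d+1$ of them lie outside $X$. Requests outside $X$ have total rate at most $B$, so this has probability at most $(1+W_i/B)^{-d-1}$. The miss rate of flow $k\in G$ is thus at most $b_k+e_k(G)$, where
\[
e_k(G)=\sum_{i\in X}r_{ki}\,(1+W_i/B)^{-d-1}.
\]
Define
\[
\Psi(G)=\sum_{i\in X}\int_0^{W_i}(1+u/B)^{-d-1}\,du .
\]
Then $0\le\Psi(G)<xB/d$. The integrand is decreasing, so deleting $k$ from $G$ lowers $\Psi$ by at least $e_k(G)$.

Start with $G=S$ and keep $B$ fixed. While some $k\in G$ has $e_k(G)>\rho xb_k/d$, delete one such flow. The remaining flows form a pool with the required guarantee. The targets of the deleted flows sum to less than $B/\rho$. Repeat the procedure on the deleted flows. After at most $K$ rounds, none is left.

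\smallskip
(b) Use the groups and the integer $\rho$ of Section~\ref{ss:p:few}. Put
\[
x'=\Big\lfloor\frac{\delta x}{2(K+1)^2}\Big\rfloor\ge1,\qquad N=2(K+1)x .
\]
Let $X$ be the disjoint union of sets $P_0,\dots,P_K$, each of $x'$ items, and a set $E$ of $x-(K+1)x'$ items. Outside $X$, take disjoint sets $Q_0,\dots,Q_K$, each of $N$ items. A flow of group $j$ requests
\begin{itemize}
\item each item of $E$ at rate $\rho$,
\item each item of $P_j$ at rate $\rho/(KN)$, and
\item each item of $Q_j$ at rate $1/N$.
\end{itemize}
The flows differ only by a relabeling, and~\eqref{eq:static} holds with $b_k=1$.

Suppose first that more than $K$ pools have traffic. Since $(K+1)|E|\ge(K+1-\delta/2)x$, one of them has capacity less than $|E|$. At all times it lacks an item of $E$, so its flows have miss rate at least $\rho$.

Otherwise, take $j$, $j'$ and $s$ as in~\eqref{eq:pigeon}. At pool $s$, each item of $Q_{j'}$ has rate $m_{j's}/N$. This is at least $m_{js}\rho/(KN)$, the rate of each item of $P_j$. The $N$ items of $Q_{j'}$ are held with equal probabilities, and the capacity is at most $N/2$, so that probability is at most $1/2$. By monotonicity, the same bound holds for the items of $P_j$. Pool $s$ serves at least one flow of group $j$, and this flow has miss rate at least
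\[
\frac{x'\rho}{2KN}\ge\frac{\delta\rho}{16K(K+1)^3}.
\]
Since $\rho\ge\frac12(M/(K+1))^{1/K}$, the claim follows in both cases. \qed

\end{document}
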